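# What Training Can Buy: A Sharp Size–Query Law for Path Integral Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much training can reduce the cost of sampling with unbiased importance weights. A sampler may train without limit, store $S$ bits, and then evaluate the log-density and its gradient $N$ times per weighted sample. The targets are smooth densities on $\mathbb R^d$ that are well-conditioned and log-concave apart from a bounded perturbation along $m$ unknown directions. When $\log(SN)$ is below order $m$, every sampler has an ELBO gap of order at least $m$ on some target. Once $\log S$ exceeds $m$ by logarithmic factors, the best worst-case gap is

$$\frac{d}{N\log^2 S},$$

up to logarithmic factors in $d$ and $N$. Training therefore removes the exponential cost of finding modes, but it lowers the cost of the dimension only by a factor $\log^2S$. The lower bound holds for every architecture and near every smooth target. A path integral sampler attains it.

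## 1 Introduction

Consider the task of sampling from $\mu=e^{-U}/Z$ on $\mathbb R^d$ when $Z$ is unknown. Variational methods spend their effort in advance, fitting a model that is cheap to sample. Monte Carlo methods such as annealed importance sampling (Neal, 2001) evaluate $U$ many times for each sample.

The Path Integral Sampler (PIS) of Zhang & Chen (2022), built on Tzen & Raginsky (2019), does both. A trained network steers a diffusion towards $\mu$ and may call $\nabla U$ along the way. A path weight keeps the output unbiased however poor the network is. Stochastic normalizing flows (Wu et al., 2020), annealed flow transport (Arbel et al., 2021) and denoising diffusion samplers (Vargas et al., 2023) share this design. The case for these methods is amortization: after training, few evaluations of the target should suffice. The guarantees of Zhang & Chen assume that the network is already close to the optimal control. They leave open how large such a network must be and how many evaluations it can save.

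In this work we answer both questions. We allow arbitrary training and count only what is stored and what is queried afterwards.

The closest earlier results concern untrained algorithms. At fixed condition number, Ge et al. (2020) estimate $Z$ for log-concave targets with $\tilde O(d^{4/3})$ queries and show that $d^{1-o(1)}$ are necessary. Patel et al. (2026) give an asymptotic $\tilde O(d^{3/2})$ bound for annealed importance sampling. He & Zhang (2025) prove exponential lower bounds without log-concavity. A lower bound for estimating $Z$ does not transfer to a trained sampler, which could simply store $Z$. Our bound comes from the requirement that the weights stay valid when the stored information is wrong. Memory–computation tradeoffs have been studied for amortized optimization (arXiv:2612.17997), but we know of no counterpart for weighted sampling.

Our contributions are as follows. 1) We prove a size–query lower bound for all properly weighted samplers, near any smooth target. 2) We show that unless the stored size or the number of queries is exponential in $m$, the loss is at least of order $m$. 3) We construct a policy that tracks the optimal control with $\tilde O(N)$ gradients in total and squared error $O(d/N)$. 4) We bound the number of bits needed to describe a blurred target. Together, 3) and 4) match 1).

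## 2 Sampling and stochastic control problems

Throughout, $d\ge2$ and $\kappa>1$ is fixed. Unless stated otherwise, $C,c>0$ depend only on $\kappa$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

### 2.1 Sampling problems

**Targets.** For $0\le m\le d$, let $\mathcal F_m=\mathcal F_m(\kappa)$ consist of the potentials $U(x)=U_0(x)+g(\Pi x)$, where $U_0$ and $g$ are $C^2$, the $m\times d$ matrix $\Pi$ has orthonormal rows, and

$$I\preceq\nabla^2U_0\preceq\kappa I,\qquad |\nabla U_0(0)|\le\kappa\sqrt d,\qquad |g|\le\kappa d,\qquad \|\nabla^2g\|\le\kappa .$$

The class $\mathcal F_0$ is well-conditioned and log-concave. For large $\kappa$, members of $\mathcal F_m$ can have $e^{cm}$ modes.

**Samplers.** An *$(S,N)$-sampler* has two parts. Training is an arbitrary map $U\mapsto a(U)\in\{0,1\}^S$. A randomized algorithm then reads the string, makes at most $N\ge1$ adaptive queries $x\mapsto(U(x),\nabla U(x))$, and returns a point $X$ and a weight $w\ge0$. The sampler is *properly weighted* on a class if

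$$\mathbb E[w\,h(X)]=\int h\,e^{-U}$$

for all bounded measurable $h$, every $U$ in the class and **every** string. The samplers named in Section 1 have this property. For a network, $S$ is the number of parameters times their precision. For a particle method, $N$ counts the queries of all particles.

**Losses.** Define

$$\mathcal L_{\rm rev}=-\mathbb E\log\frac wZ,\qquad \mathcal L_{\rm fwd}=\mathbb E\Big[\frac wZ\log\frac wZ\Big],\qquad {\rm ESS}=\frac{Z^2}{\mathbb Ew^2},\qquad \rho=\mathbb E\sqrt{w/Z}.$$

The ELBO gap $\mathcal L_{\rm rev}$ is the loss that PIS is trained to minimize. Jensen's inequality, under the law of the sampler and under its tilt by $w/Z$, gives

$$\min(\mathcal L_{\rm rev},\mathcal L_{\rm fwd})\ge-2\log\rho,\qquad \log(1/{\rm ESS})\ge\mathcal L_{\rm fwd}.\tag{1}$$

### 2.2 Stochastic control

Put $\Psi(x)=U(x)-|x|^2/2-\frac d2\log2\pi$, so that $Z=\mathbb Ee^{-\Psi(W_1)}$ for a Brownian motion $W$. For $t<1$ let

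$$\pi_{t,x}(dz)\propto e^{-\Psi(z)-|z-x|^2/(2(1-t))}\,dz,\qquad u_t(x)=-\int\nabla\Psi\,d\pi_{t,x}=\frac{\int z\,d\pi_{t,x}-x}{1-t}.$$

This is the optimal control of PIS, also called the Föllmer drift. We use the following standard facts about the solution of $dX^*_t=u_t(X^*_t)dt+dW_t$, $X_0^*=0$. Its endpoint has law $\mu$. Given the endpoint, it is a Brownian bridge. Given $X_t^*=x$, the endpoint has law $\pi_{t,x}$. The process $u_t(X^*_t)$ is a martingale.

Fix $\delta\in(0,1]$ and let $\nu=\nu^U$ be the law of $X^*_{1-\delta}$. It is a rescaled Gaussian blur of $\mu$. Our sampler draws $X_{1-\delta}$ from a stored positive density $\nu'$, which is the same as following the Föllmer drift of $\nu'$ until time $1-\delta$. It then runs $dX_t=\hat u_tdt+dW_t$ with an adapted, randomized, piecewise constant policy. It returns $X_1$ and

$$w=\frac{\gamma_{1-\delta}(X_{1-\delta})}{\nu'(X_{1-\delta})}\exp\Big(-\int_{1-\delta}^1\hat u_t\cdot dW_t-\frac12\int_{1-\delta}^1|\hat u_t|^2dt-\Psi(X_1)\Big),\tag{2}$$

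where $\gamma_s$ is the $\mathcal N(0,sI)$ density. For $\delta=1$ the process starts at $0$ and the first factor is omitted.

The simulation is exact, and $we^{\Psi(X_1)}$ is the density of Wiener measure with respect to the sampler on the time grid. The sampler is therefore properly weighted for every $U$ and $\nu'$. Girsanov's theorem gives

$$\begin{aligned}\mathcal L_{\rm rev}&={\rm KL}(\nu'\|\nu)+\tfrac12\mathbb E\int_{1-\delta}^1|\hat u_t-u_t(X_t)|^2dt,\\ \mathcal L_{\rm fwd}&={\rm KL}(\nu\|\nu')+\tfrac12\mathbb E^*\int_{1-\delta}^1|\hat u_t-u_t(X_t)|^2dt.\end{aligned}\tag{3}$$

Under $\mathbb E^*$, the policy is evaluated along the optimal process.

## 3 The size–query law

**Theorem 1.** *Let $0\le m\le d$, $1\le N\le e^d$ and $\ell=\log(2dN)$.*

*(a) Suppose $\log((S+1)Nd)\le cd$. For every $(S,N)$-sampler that is properly weighted on $\mathcal F_m$, there is $U\in\mathcal F_0$ such that, whatever string is stored,*

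$$\min\big(\mathcal L_{\rm rev},\mathcal L_{\rm fwd},\log\tfrac1{\rm ESS}\big)\ge\frac{c\,d}{N\log d\,\log^2((S+1)Nd)}.$$

*(b) For each integer $1\le k\le d$ there is a sampler of the form (2), with $\log S\le C(m+k)\ell^3$ and at most $CN\ell^{32}$ queries, such that*

$$\mathcal L_{\rm rev}+\mathcal L_{\rm fwd}\le\frac d{k^2N}\qquad\text{for all }U\in\mathcal F_m .$$

*For $m=0$ and $k=1$, nothing needs to be stored.*

*(c) There are absolute constants $\kappa_0,m_0,c_1>0$ such that, if $\kappa\ge\kappa_0$, $m\ge m_0$ and $\log((S+1)N)\le c_1m$, then the minimum in (a) is at least $c_1m$ for some $U\in\mathcal F_m$ and every string.*

In particular, when $N\ge C\ell^{C}$ and $C(m+1)\ell^3\le\log S\le cd$, the optimal worst-case value of either loss is $d/(N\log^2S)$ up to powers of $\ell$. Theorem 1 follows from the four results below.

### 3.1 What training cannot remove

The first lower bound is local. It holds even if the sampler is designed with full knowledge of a nearby target, including all its modes.

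**Theorem 2** (Proof in Appendix A). *Let $e^{-U_0}$ be integrable, $\|\nabla^2U_0\|\le\kappa$ and $\beta\in(0,1]$. Let $\mathcal B$ be the set of potentials $U_0+f$ with $f$ smooth and bounded, $|\nabla f(0)|\le\beta\sqrt d$ and $\|\nabla^2f\|\le\beta$. Suppose an $(S,N)$-sampler has $\mathbb Ew\le Z$ for every string and every $U\in\mathcal B$. If $k=\lceil C\log((S+1)Nd/\beta)\rceil\le d$, then some $U\in\mathcal B$ satisfies, for every string,*

$$-\log\rho\ge\frac{c\,\beta^2d}{Nk^2\log d}.$$

The hypothesis asks only that the estimator does not overstate $Z$ on average.

**Theorem 3** (Proof in Appendix B). *Under the assumptions of Theorem 1(c), some $U\in\mathcal F_m$ has $\rho\le e^{-c_1m}$ for every string.*

### 3.2 A gradient-informed policy

The next result does not require convexity. For $L\ge1$, assume

$$\nabla^2\Psi\succeq-\frac{I}{2\delta},\qquad\|\nabla^2\Psi\|\le L,\qquad|\nabla\Psi(0)|\le L\sqrt d.\tag{4}$$

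**Theorem 4** (Proof in Appendix C). *Assume (4), and let $\nu,\nu'$ have second moments at most $Ld$. Let $n\ge2$ be a power of two and $r=\lceil C\log(dn/\delta)\rceil$. There is an explicit policy using at most $Cr^{15}n$ gradient queries for which*

$$\mathcal L_{\rm rev}+\mathcal L_{\rm fwd}\le{\rm KL}(\nu'\|\nu)+{\rm KL}(\nu\|\nu')+Cr^{17}\,\frac{\delta^2d}n .$$

*The constants depend only on $L$.*

Estimating the control afresh at each step would cost about $n$ gradients per step. Our policy estimates its increments. It recovers each small increment by interpolating along a rotation of the Gaussian noise in the Brownian bridge.

### 3.3 What must be stored

**Theorem 5** (Proof in Appendix D). *Let $\delta=1/k$ for an integer $k\ge2$, and let $N,\ell$ be as in Theorem 1. There is a set $\mathcal C$ of positive densities with second moments at most $Cd$ and $\log\log|\mathcal C|\le C(m+k)\ell^3$ with the following property. For every $U\in\mathcal F_m$, the law $\nu=\nu^U$ has second moment at most $Cd$, and some $\nu'\in\mathcal C$ satisfies*

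$${\rm KL}(\nu'\|\nu)+{\rm KL}(\nu\|\nu')\le\frac1{2dN}.$$

**Proof of Theorem 1.** For (a), apply Theorem 2 with $\beta=\min(1,(\kappa-1)/2)$ and $U_0=(1+\beta)|x|^2/2$. Then $\mathcal B\subset\mathcal F_0$, and (1) gives the claim. Part (c) follows from Theorem 3 and (1).

For (b), take $\delta=1/(\lceil2\kappa\rceil k)$, so that (4) holds on $\mathcal F_m$ with $L=C$. Store the index of the density given by Theorem 5. Apply Theorem 4 with $n$ a power of two of order $CN\ell^{17}$. Then $r\le C\ell$, and each of the two errors is at most $d/(2k^2N)$. If $m=0$, then $\Psi$ is convex, so for $k=1$ we may take $\delta=1$. ∎

## 4 Consequences

**Networks of subexponential size.** On $\mathcal F_0$, a sampler with $S\le\exp(d^{o(1)})$ needs $d^{1-o(1)}$ queries to keep its ELBO gap bounded, or its ESS bounded away from zero. An untrained sampler achieves a bounded gap with $\tilde O(d)$ queries. By Pinsker's inequality, it also estimates $Z$ to relative error $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ queries.

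**The price of the weights.** Unweighted samples from these targets cost $\tilde O(\sqrt d)$ queries (Altschuler & Chewi, 2024). At condition number 2, with a known minimizer and constant accuracy, they cost $d^{o(1)}$ (OpenAI, 2026). In the worst case, no polynomial-size network makes a weighted sampler with bounded gap competitive with these algorithms.

**PIS-NN and PIS-Grad.** These two policies of Zhang & Chen use one query in total and one query per step, respectively. With polylogarithmically many steps, both need $\exp(\tilde\Omega(\sqrt d))$ bits for a bounded gap on $\mathcal F_0$. Theorem 1(b) shows that $\sqrt d$ is the correct exponent at this query budget.

**Multimodal targets.** Let $\kappa\ge\kappa_0$ and $m=d^\alpha$ with $0<\alpha<1/2$. Without training, a bounded gap on $\mathcal F_m$ needs $e^{cm}$ queries. With $e^{\tilde O(m)}$ stored bits, the optimal number falls to $\tilde\Theta(d^{1-2\alpha})$.

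## 5 Conclusion

**Contributions.** We found the exchange rate between stored bits and target evaluations for weighted samplers. It is attained by a PIS that stores a blurred target and removes the blur using gradients.

**Limitations.** The upper bound counts bits and queries. The policy of Theorem 4 runs in polynomial time, but we do not show that the stored density can be evaluated efficiently or found by gradient descent. The dependence on $\kappa$ and the logarithmic powers are not optimized. We bound both divergences from above, but not $\mathbb Ew^2$. The regime $\log S\ll m\ll\log N$ is not resolved.

## A Proof of Theorem 2

Here and below we use standard properties of a 1-strongly log-concave law $\pi$:

- It is the image of the standard Gaussian under a 1-Lipschitz map (Caffarelli, 2000). Hence $\mathrm{Var}_\pi f\le\mathbb E_\pi|\nabla f|^2$, and $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{\mathrm{Lip}(f)^2/2}$.
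- It satisfies ${\rm KL}(\pi'\|\pi)\le\frac12\mathbb E_{\pi'}|\nabla\log(\pi'/\pi)|^2$.
- It satisfies $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le\mathbb E_\pi e^{|\nabla f|^2}$ (Bobkov & Götze, 1999).

The hard targets are quadratic forms in a feature map, an idea related to the quadrature bounds of Vybíral (2020). The conditioning argument is that of Simchowitz et al. (2018). Removing the stored string by repeated runs is the multi-instance method; see Chung et al. (2020).

### A.1 The hard targets

Let $\omega=\sqrt{k/d}\le1$. For a symmetric $2^d\times2^d$ matrix $A$, define

$$\varphi(x)=\bigotimes_{i=1}^d(\cos\omega x_i,\sin\omega x_i),\qquad f_A(x)=\varphi(x)^\top A\varphi(x).$$

Then $|\varphi|=1$. The normalized mixed derivatives of $\varphi$ in distinct coordinates are orthonormal, and $\partial_i^2\varphi=-\omega^2\varphi$. So for a unit vector $v$ we have $|\partial_v\varphi|=\omega$ and $|\partial_v^2\varphi|\le\sqrt3\,\omega^2$. It follows that $\partial_vf_A(x)$ and $\partial_v^2f_A(x)$ are inner products of $A$ with symmetric matrices of nuclear norm at most $2\omega$ and $6\omega^2$. In particular, for an orthogonal projection $P$,

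$$|\nabla f_P|\le2\omega,\qquad\|\nabla^2f_P\|\le6\omega^2.\tag{5}$$

Let $A=(G+G^\top)/2$, where $G$ has independent standard Gaussian entries.

**Lemma A.1.** *There is an absolute constant $C_1\ge10$ such that the event*

$$\mathcal G=\Big\{\sup_x\|\nabla^2f_A(x)\|\le C_1\omega^2\sqrt{d\log d},\ \ |\nabla f_A(0)|\le C_1\omega\sqrt d\Big\}$$

*has probability at least $1/2$.*

*Proof.* In each coordinate, $\partial_v^2f_A$ has the form $a+b\cos2\omega x_i+b'\sin2\omega x_i$. Each of its partial derivatives is therefore at most $2\omega$ times its supremum. That supremum is thus at most twice the maximum over a grid of spacing $1/(2\omega d)$, which has at most $(7d)^d$ points in one period. A $1/4$-net of directions $v$, of size $9^d$, costs another factor 2. It remains to bound the maximum of $(63d)^d$ centered Gaussians of standard deviation at most $6\omega^2$, and a union bound does this. The gradient bound follows from Markov's inequality. ∎

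**Lemma A.2.** *There is $c_0\in(0,\log 2)$, depending only on $\kappa$, with the following property. If $\pi\propto e^{-V}$ with $\|\nabla^2V\|\le\kappa+1$, $P$ is an orthogonal projection of rank at most $e^{c_0k}/64$, and $0\le\lambda\le1/(16\omega^2)$, then $\mathbb E_\pi e^{\lambda f_P}\le e^{\lambda/4}$.*

*Proof.* The law $\pi$ is a mixture of laws proportional to $e^{-V(x)-(\kappa+2)|x-y|^2/2}$. We may therefore assume $I\preceq\nabla^2V\preceq(2\kappa+3)I$.

Given the other coordinates, $X_i$ has variance at most 1 and density at most $C$. It lies in an interval of length 4 with probability at least $3/4$. The zeros of $\sin\omega(\cdot-y)$ are more than 3 apart, so with probability at least $1/2$ it is at distance at least $c$ from all of them. The conditional mean of $\cos^2\omega(X_i-y)$ is thus at most $1-c_0\omega^2$, for every $y$.

Let $\Sigma=\mathbb E_\pi\varphi\varphi^\top$ and let $X'$ be an independent copy of $X$. Conditioning on one coordinate at a time,

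$$\|\Sigma\|_F^2=\mathbb E\prod_i\cos^2\omega(X_i-X_i')\le e^{-c_0k}.$$

Hence $\mathbb E_\pi f_P=\mathrm{tr}(P\Sigma)\le1/8$. By (5) and concentration, $\log\mathbb E_\pi e^{\lambda f_P}\le\lambda/8+2\lambda^2\omega^2\le\lambda/4$. ∎

Set

$$\sigma=\frac{\beta}{2C_1\omega^2\sqrt{d\log d}},\qquad U_A=U_0+\sigma f_A,\qquad\theta=\frac\sigma{4N},\qquad R=\Big\lceil\frac{32N(S+1)}{\sigma^2}\Big\rceil,\qquad n=RN.$$

Then $\sigma^2=\beta^2d/(4C_1^2k^2\log d)$ and $\sigma\theta\omega^2\le\beta/1600$. Also $n\le C(S+1)N^2d^2/\beta^2$, so the choice of $k$ gives $n\le e^{c_0k}/64<2^d$.

For a projection $P$ of rank $n$, put $A'=A+\theta(I-P)$. Then $U_{A'}=U_A+\sigma\theta(1-f_P)$. On $\mathcal G$, (5) shows that both $U_A$ and $U_{A'}$ lie in $\mathcal B$, and Lemma A.2 gives

$$Z(A')\le e^{-3\sigma\theta/4}Z(A).\tag{6}$$

This holds for all such $P$ simultaneously.

### A.2 Change of measure

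Fix a string $a$ and run the sampler $R$ times with independent seeds, obtaining weights $w_1,\dots,w_R$. A query at $x$ can be answered from the single product $A\varphi(x)$. By Gram–Schmidt, all the runs can be simulated from $Av_1,\dots,Av_n$, where the $v_i$ are orthonormal and each is determined by the seeds and the earlier products. We add extra vectors if fewer than $n$ are needed. Let $P$ project onto their span.

Write $\mathbb P_0$ for the law above and $\mathbb P_\theta$ for the law in which the matrix is $A+\theta I$. By orthogonal invariance and induction on $i$, the following hold under $\mathbb P_\theta$, given the past:

- $\zeta_i=v_i^\top Av_i$ has law $\mathcal N(\theta,1)$.
- The component of $Av_i$ orthogonal to $v_1,\dots,v_i$ is independent of $\zeta_i$, with a law that does not depend on $\theta$.
- The compression of $A$ to the orthogonal complement of $v_1,\dots,v_i$ is an independent matrix of the same Gaussian type, with mean $\theta I$.

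The transcript therefore has likelihood ratio $\Lambda=\exp(\theta\sum_i\zeta_i-n\theta^2/2)$, and $\mathbb E_0\Lambda^{-1}=e^{n\theta^2}$. Given the transcript, $A'$ under $\mathbb P_0$ has the law of $A$ under $\mathbb P_\theta$. The matrices $A$ and $A'$ produce the same transcript, and so the same weights. Consequently

$$\mathbb E_0\Big[\Lambda\,1_{\{U_{A'}\in\mathcal B\}}\prod_j\frac{w_j}{Z(A')}\Big]=\mathbb E_\theta\Big[1_{\{U_A\in\mathcal B\}}\prod_j\frac{w_j}{Z(A)}\Big]\le1,$$

because the runs are independent given $A$ and each has $\mathbb Ew_j\le Z(A)$.

Let $\rho_a(A)$ be the value of $\rho$ for the string $a$ and the target $U_A$. By (6) and Cauchy–Schwarz,

$$\mathbb E_0[1_{\mathcal G}\,\rho_a(A)^R]=\mathbb E_0\Big[1_{\mathcal G}\prod_j\sqrt{\frac{w_j}{Z(A)}}\Big]\le e^{-3R\sigma\theta/8}\,e^{n\theta^2/2}=e^{-R\sigma^2/(16N)}.$$

Sum over the $2^S$ strings and use $\mathbb P_0(\mathcal G)\ge1/2$. Some $A\in\mathcal G$ then satisfies $\max_a\rho_a(A)^R\le2^{S+1}e^{-R\sigma^2/(16N)}$. By the choice of $R$, we get $\max_a\rho_a(A)\le e^{-\sigma^2/(32N)}$. ∎

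## B Proof of Theorem 3

By the Gilbert–Varshamov bound, $\{\pm1\}^m$ contains at least $e^{m/8}$ points at mutual Euclidean distance at least $\sqrt m$. Arrange $J^2$ of these sites in $J$ groups of size $J=\lfloor e^{m/16}\rfloor$. Declare one uniformly random site $s_j$ in each group *active*.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[0,1/16]$ and to 0 on $[1/4,\infty)$. With $\Pi$ the first $m$ coordinates, put

$$U(x)=\frac{|x|^2}2-4m\sum_j\chi\Big(\frac{|\Pi x-s_j|^2}m\Big).$$

The bumps are supported in balls of radius $\sqrt m/2$ with disjoint interiors, so $U\in\mathcal F_m(\kappa_0)$ for an absolute $\kappa_0$.

The cube of side $1/2$ centered at a site has Gaussian measure at least $e^{-3m}$, and the bump has full height on it. Hence $\mu$ gives mass at most $e^{-m}$ to the complement of the active balls. By symmetry, each active ball has mass at most $1/J$. Let $p_j$ be the probability that $\Pi X$ lies in the $j$th active ball. Proper weighting and Cauchy–Schwarz give

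$$\rho\le e^{-m/2}+\sum_j\sqrt{p_j/J}.$$

Suppose that every instance has a string for which the sum is at least $J^{-1/4}$. Put $R=S+1$. For $c_1$ small and $m_0$ large, we have $R\le\sqrt J/4$ and $16e(N+1)<\sqrt J$.

Any $R$ groups contribute at most $\sqrt{R/J}\le J^{-1/4}/2$ to the sum. The remaining groups therefore have $\sum p_j\ge1/(4\sqrt J)$. So with this string, $R$ independent runs end in $R$ distinct active balls with probability at least $(4\sqrt J)^{-R}$.

Now fix a string, take the instance at random, and count each output as one more query. There are at most $R(N+1)\le J/2$ queries, and each tests at most one site. Given the past, a query finds a new active site with probability at most $2/J$. Thus $R$ are found with probability at most

$$\binom{R(N+1)}R\Big(\frac2J\Big)^R\le\Big(\frac{2e(N+1)}J\Big)^R.$$

Summing over strings gives $(4\sqrt J)^{-R}\le2^S(2e(N+1)/J)^R$. This forces $\sqrt J\le16e(N+1)$, a contradiction. Some instance therefore has $\rho\le e^{-m/2}+J^{-1/4}\le e^{-c_1m}$ for every string. ∎

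## C Proof of Theorem 4

Constants in this appendix depend only on $L$. We have $r\ge1+\log_2n$.

### C.1 Preliminary lemmas

**Lemma C.1.** *Assume (4) and let $0<\tau=1-t\le\delta$. Then $\|\nabla u_t\|\le2L$, $|u_t(x)|\le C(\sqrt d+|x|)$, and for $j\ge1$,*

$$\|\nabla^ju_t(x)\|_F\le L\sqrt{2\tau d}\;j!\,(2/\tau)^{j/2}.$$

*Proof.* The potential of $\pi=\pi_{t,x}$ has Hessian between $\max(\frac1{2\tau},\frac1\tau-L)$ and $\frac1\tau+L$. The first claim follows from $\nabla u_t=(\mathrm{Cov}_\pi/\tau-I)/\tau$ and the Brascamp–Lieb and Cramér–Rao inequalities. Strong convexity gives $\int|z|\,d\pi_{t,0}\le C\sqrt d$, and hence the second claim.

For the third claim we use the Poincaré recursion of Kothari & Steinhardt (2017). Let $A_j(z)$ be the $j$th derivative at $y=0$ of $e^{y\cdot z}/\mathbb E_\pi e^{y\cdot z}$. For a symmetric tensor $B$ with slices $B_i$, the polynomial $\langle B,A_j\rangle$ has mean zero and $i$th partial derivative $j\langle B_i,A_{j-1}\rangle$. The Poincaré constant of $\pi$ is at most $2\tau$, so by induction

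$$\mathbb E_\pi\langle B,A_j\rangle^2\le j!^2(2\tau)^j\|B\|_F^2.$$

The $j$th derivative of $x\mapsto\int f\,d\pi_{t,x}$ is $\tau^{-j}\mathrm{Cov}_\pi(f,A_j)$. Its Frobenius norm is therefore at most $j!(2/\tau)^{j/2}\sqrt{\mathrm{Var}_\pi f}$. Apply this to $f=\partial_i\Psi$ and use $\sum_i\mathrm{Var}_\pi(\partial_i\Psi)\le2\tau L^2d$. ∎

By Itô's formula and the martingale property, for $1-\delta\le s\le t$,

$$\mathbb E\big[|u_t(X_t^*)-u_s(X_s^*)|^2\,\big|\,X^*_s\big]\le4L^2d\,(t-s).\tag{7}$$

**Lemma C.2 (rotation).** *For $\theta\in(0,\pi/2]$ there are at most $r$ angles $\alpha_l\in[0,\pi/2]$ and coefficients $c_l$, with $\sum|c_l|\le64r^6\theta$, such that the following holds. Let $\xi,\xi'$ be independent standard Gaussian vectors, let $b\in\mathbb R^d$ and $\varsigma^2\le1-t\le\delta$, and put $G(\alpha)=u_t\big(b+\varsigma(\xi\cos\alpha+\xi'\sin\alpha)\big)$. Then*

$$\Big\|G(\theta)-G(0)-\sum_lc_lG(\alpha_l)\Big\|_2\le C2^{-r}\sqrt d .$$

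*Proof.* Let $F(\xi)=u_t(b+\varsigma\xi)$ have Hermite components $F_p$, and put $M=L\sqrt{2d}$. By Lemma C.1, for $j\ge1$,

$$\sum_pp(p-1)\cdots(p-j+1)\|F_p\|_2^2=\mathbb E\|\nabla^jF\|_F^2\le M^2j!^2\,2^j.$$

Rotations of $(\xi,\xi')$ act unitarily on the Hermite space of degree $p$, with frequencies at most $p$. Hence $\|G^{(r)}(\alpha)\|_2^2\le\sum_pp^{2r}\|F_p\|_2^2$. Expand $p^{2r}$ in falling factorials. The coefficients are nonnegative and sum to at most $(2r)^{2r}$, which gives $\|G^{(r)}(\alpha)\|_2\le(16r^3)^rM$.

Put $a=1/(32r^3)$. If $\theta\ge a$, take the angles $0,\theta$ with coefficients $-1,1$. Otherwise let $\alpha_l$ be the $r$ Chebyshev nodes of $[0,a]$, with Lagrange polynomials $\mathsf L_l$, and take $c_l=\mathsf L_l(\theta)-\mathsf L_l(0)$. The interpolation error on $[0,a]$ is at most $a^r(16r^3)^rM=2^{-r}M$. The Lebesgue constant is at most $r$, so Markov's polynomial inequality gives $\sum|c_l|\le\theta\cdot(2r^2/a)\cdot r$. ∎

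**Lemma C.3.** *For $0<\tau=1-t\le\delta$ there are jointly defined random maps $\Gamma,\Gamma^0,\Gamma^1,\dots$ on $\mathbb R^d$, all 2-Lipschitz, such that $\Gamma(x)\sim\pi_{t,x}$, computing $\Gamma^q(x)$ takes $Cr2^q$ queries, and*

$$\|\Gamma^q(x)-\Gamma(x)\|_2^2\le C\tau d\,2^{-q}+C4^{-r}(d+|x|^2).$$

*Proof.* Let $\Gamma(x)$ be the value at time 0 of the stationary solution of

$$dY_s=-(Y_s-x+\tau\nabla\Psi(Y_s))\,ds+\sqrt{2\tau}\,dB_s .$$

Let $\Gamma^q(x)$ be its Euler approximation with step $\eta=2^{-q}/\lceil1+L\rceil$, started from $x$ at time $-2r$ and driven by the same $B$. The drift is minus the gradient of a $\frac12$-strongly convex, $(1+L)$-smooth function. Each Euler step thus contracts by $1-\eta/2$, and the Lipschitz bounds follow.

Stationarity gives $\|Y_s-Y_0\|_2\le C\sqrt{s\tau d}$ for $0\le s\le1$. The $L^2$ errors therefore satisfy $e_{i+1}\le(1-\eta/2)e_i+C\eta\sqrt{\eta\tau d}$, with $e_0\le C(\sqrt d+|x|)$. Iterating proves the bound. ∎

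### C.2 Estimating one increment

Fix $t_0\le s<t\le t_0+\tau/4$, where now $\tau=1-t_0\le\delta$. Put $p=(t-s)/(t-t_0)$ and assume $p\ge1/n$.

**Lemma C.4.** *From states $x_0,x_s,x_t$ and $Cr^4np$ queries one can compute a random vector $\hat I$ with the following properties, for some deterministic function $\Phi(x_0,x_s,x_t)$.*

1. $\mathbb E|\hat I-\Phi|^2\le Cr^{15}\big(\tau d/n+n4^{-r}(d+|x_0|^2+|x_s|^2+|x_t|^2)\big)$ *for all inputs.*
2. $\Phi$ *is $Cr^7$-Lipschitz in $(x_s,x_t)$.*
3. *For the optimal process started from $x_0$ at time $t_0$,*
$$\big\|\Phi(x_0,X_s^*,X_t^*)-u_t(X_t^*)+u_s(X_s^*)\big\|_2\le Cr2^{-r}\sqrt d.$$

*Proof.* **Construction.** Let $\lambda=(t-s)/(1-s)\le1/4$. Define $\theta\in(0,\pi/2]$ by $1-\cos\theta=\lambda\tau/(t-t_0)$. This quantity lies in $[p,2p]$, so

$$2p\le\theta^2\le5p,\qquad\lambda\le\theta^2/2.$$

Take $c_l,\alpha_l$ from Lemma C.2. Use independent copies $\Gamma_j,\Gamma_{jl}$ of the map $\Gamma$ at time $t$, and independent standard Gaussians $\xi_j$. Starting from $y_0=x_t$, define for $0\le j<r$

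$$z_j=\Gamma_j(y_j),\qquad y_{j+1}=x_s+\lambda(z_j-x_s)+\sqrt{(t-s)(1-\lambda)}\,\xi_j,\qquad b_j=x_0+\frac{t-t_0}\tau(z_j-x_0),$$

$$y_{jl}=b_j+\frac{\sin(\theta-\alpha_l)(y_j-b_j)+\sin\alpha_l\,(y_{j+1}-b_j)}{\sin\theta},\qquad \Xi=\sum_{j,l}c_l\nabla\Psi(\Gamma_{jl}(y_{jl})).$$

Let $\Phi=\mathbb E\,\Xi=-\mathbb E\sum_{j,l}c_lu_t(y_{jl})$.

In $y_{jl}$, the coefficients of $y_j$ and $y_{j+1}$ are at most $C/\theta$ in absolute value. The coefficient of $b_j$ is $1-\cos(\theta/2-\alpha_l)/\cos(\theta/2)$, which is at most 3 in absolute value. For fixed noise, the map $y_j\mapsto y_{j+1}$ contracts by $2\lambda\le1/2$.

**Property 2.** The vectors $y_j$ and $z_j$ are $C$-Lipschitz in $(x_s,x_t)$, so $y_{jl}$ is $C/\theta$-Lipschitz. Multiply by $\sum_{j,l}|c_l|\le64r^7\theta$.

**Property 3.** Take $(x_s,x_t)=(X_s^*,X_t^*)$. The chain is then a stationary Gibbs sampler for the law of $(X_t^*,X_1^*)$ given $X^*_s$. So $(X_s^*,y_j,z_j)$ has the law of $(X_s^*,X_t^*,X_1^*)$, and $y_{j+1}$ is a conditionally independent copy of $y_j$ given $(X_s^*,z_j)$.

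By the Brownian bridge property, given $z_j$ alone the pair $(y_j,y_{j+1})$ is Gaussian. Both vectors have mean $b_j$ and covariance $\varsigma^2I$ with $\varsigma^2=(t-t_0)(1-t)/\tau$, and their correlation is $\cos\theta$. The $y_{jl}$ are therefore exactly the rotated points of Lemma C.2, which gives

$$\Big\|u_t(y_{j+1})-u_t(y_j)-\sum_lc_lu_t(y_{jl})\Big\|_2\le C2^{-r}\sqrt d.$$

Sum over $j$ and condition on $(X_s^*,X_t^*)$. This shows that $\Phi$ is within $Cr2^{-r}\sqrt d$, in $L^2$, of $u_t(X_t^*)-\mathbb E[u_t(y_r)\mid X_s^*,X_t^*]$.

Run a second chain with the same noise from a conditionally independent copy of $X_t^*$ given $X_s^*$. Its endpoint $y_r'$ satisfies $\|y_r-y_r'\|_2\le C2^{-r}\sqrt d$. By stationarity and the martingale property, $\mathbb E[u_t(y_r')\mid X_s^*,X_t^*]=u_s(X_s^*)$. Property 3 follows.

**Property 1.** Fix the inputs and write $\mathrm{sd}(Y)=\|Y-\mathbb EY\|_2$. Then

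$$\mathrm{sd}(z_j)\le2\,\mathrm{sd}(y_j)+\sqrt{2\tau d},\qquad\mathrm{sd}(y_{j+1})\le\lambda\,\mathrm{sd}(z_j)+\sqrt{\lambda\tau d}.$$

Hence $\mathrm{sd}(y_j)\le C\theta\sqrt{\tau d}$ and $\mathrm{sd}(y_{jl})\le C\sqrt{\tau d}$, so $\mathrm{sd}(\Xi)\le Cr^7\theta\sqrt{\tau d}$.

Let $\Xi^q$ be obtained by replacing every $\Gamma$ by $\Gamma^q$, with the same noise. It costs $Cr^32^q$ queries. Since $\theta^2\ge2/n$, every $y_j$ and $y_{jl}$ has second moment at most $CnD$, where $D=d+|x_0|^2+|x_s|^2+|x_t|^2$. At these points, Lemma C.3 bounds the $L^2$ error of $\Gamma^q$ by $\varepsilon_q$, where

$$\varepsilon_q^2=C(\tau d\,2^{-q}+n4^{-r}D).$$

By induction, the error in $z_j$ is at most $2\varepsilon_q$ and the error in $y_j$ is at most $2\lambda\varepsilon_q$. Since $\lambda\le\theta^2/2$, the error in $y_{jl}$ is at most $C\varepsilon_q$. Thus $\|\Xi^q-\Xi\|_2\le Cr^7\theta\varepsilon_q$.

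We now apply multilevel Monte Carlo (Giles, 2008). Let $2^Q$ be the least power of two that is at least $np$, and set $\Xi^{-1}=0$. Define $\hat I$ as the sum over $0\le q\le Q$ of the average of $2^{Q-q}$ independent copies of $\Xi^q-\Xi^{q-1}$. The cost is $Cr^42^Q$. Adding the variances and the squared bias gives

$$\mathbb E|\hat I-\Phi|^2\le Cr^{14}\theta^2\sum_{q\le Q}2^{q-Q}\varepsilon_q^2 .$$

Since $\theta^22^{-Q}\le5/n$ and $Q+1\le r$, Property 1 follows. ∎

Apply the same multilevel estimator, with $2^Q=n$, to $-\nabla\Psi(\Gamma(x_0))$ at time $t_0$. This gives an estimate $\hat u^{(0)}$ of $u_{t_0}(x_0)$. It uses $Cr^2n$ queries and obeys the error bound of Property 1, with only $x_0$ appearing.

### C.3 The policy

Divide $[1-\delta,1]$ into windows. A window starting at $t_0$, with $\tau=1-t_0$, has length $H=\tau/(C_2r^8)$, where $C_2\ge4$ is a large constant. Once $\tau\le\delta/\sqrt n$, the remaining time forms a final interval. There are at most $Cr^9$ windows.

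Within a window, let $t_i=t_0+iH/n$ for $0\le i\le n$. We combine increments along a binary tree, as in Dwork et al. (2010). For $1\le i<n$, let $i^-$ be $i$ with its last binary 1 removed. On $[t_i,t_{i+1})$ use the control

$$\hat u^{(i)}=\hat u^{(i^-)}+\hat I_i,$$

where $\hat I_i$ comes from Lemma C.4 with $s=t_{i^-}$, $t=t_i$ and fresh randomness. On $[t_0,t_1)$ use $\hat u^{(0)}$. On the final interval, use the estimate $\hat u^{(0)}$ computed at its start.

The parameter $p_i=(i-i^-)/i$ is the reciprocal of the odd part of $i$, so $\sum_ip_i\le Cr^2$. Each window therefore costs $Cr^6n$ queries, and the total is $Cr^{15}n$.

### C.4 The error

Work under either of the two laws in (3), and put $M_2=d+\sup_t\mathbb E|X_t|^2$. This is finite, since the policy has finitely many steps and grows at most linearly in $L^2$.

Each $\hat u^{(i)}$ is a sum of at most $r$ estimates. Replace each by its deterministic counterpart, $u_{t_0}(X_{t_0})$ or $\Phi$, and write

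$$\hat u_t-u_t(X_t)=B_t(X)+e_t .$$

Here $B_t$ is a deterministic functional of the path on the window. Lemma C.4 and (7) give three facts:

- $\mathbb E|e_t|^2\le Cr^{17}(\tau d/n+n4^{-r}M_2)$.
- For fixed $X_{t_0}$, the functional $B_t$ is $Cr^8$-Lipschitz in the supremum norm.
- Along the optimal process from any starting point, $\mathbb E|B_t|^2\le C(\tau d/n+r^44^{-r}d)$.

Let $\mathcal E$ be the expected integral of $|\hat u_t-u_t(X_t)|^2$ over the window. Under $\mathbb E^*$, these facts give

$$\mathcal E\le CHr^{17}(\tau d/n+n4^{-r}M_2).\tag{8}$$

Under the law of the sampler, couple $X$ with the optimal process $X^*$ started from $X_{t_0}$ and driven by the same Brownian motion. Gronwall's inequality gives $\mathbb E\sup|X-X^*|^2\le CH\mathcal E$. Comparing $B_t(X)$ with $B_t(X^*)$ yields (8) with an extra term $Cr^{16}H^2\mathcal E$. For $C_2$ large this term is at most $\mathcal E/2$, so (8) holds here too.

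On the final interval, (7) bounds $\mathbb E|\hat u^{(0)}-u_t(X_t^*)|^2$ by $Cr^{15}(\tau d+n4^{-r}M_2)$. Under the same coupling, $X_t-X^*_t$ is the integral of $\hat u^{(0)}-u_s(X_s^*)$. Since $u_t$ is Lipschitz, the bound also holds with $X_t$ in place of $X_t^*$. As $\tau^2\le\delta^2/n$, summing over all intervals gives

$$\mathcal E_{\rm tot}\le Cr^{17}(\delta^2d/n+n4^{-r}M_2).$$

Finally, Gronwall's inequality from time $1-\delta$ gives $M_2\le C(d+\mathcal E_{\rm tot})$. By the choice of $r$, the term containing $M_2$ is absorbed. Hence $\mathcal E_{\rm tot}\le Cr^{17}\delta^2d/n$ under both laws, and (3) completes the proof. ∎

## D Proof of Theorem 5

Steps 1–3 treat $\mathcal F_0$, where $\Psi$ is convex and Lemma C.1 applies. Write $u^U=u_{1-\delta}$. Then

$$\nabla\log\nu^U(y)=-\frac y{1-\delta}+u^U(y).$$

The potential of $\nu^U$ has Hessian between $I$ and $CI$, and $\int|y|^4d\nu^U\le Cd^2$.

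**Step 1: nets for a known reference law.** *For $U'\in\mathcal F_0$ and $\eta\in(0,1/2)$, there is a set $\mathcal N(U')\subset\mathcal F_0$ with $\log\log|\mathcal N(U')|\le Ck\log^3(d/\eta)$ whose drifts form an $\eta$-net of $\{u^U:U\in\mathcal F_0\}$ in $L^2(\nu^{U'})$.*

For related entropy bounds on Lipschitz functions, see Bizeul & Klartag (2025). Let $T$ be a 1-Lipschitz map sending the standard Gaussian to $\nu^{U'}$. Put $r=\lceil C\log(d/\eta)\rceil$ and $K=8r^2k$. Let $\mathsf Hf$ be the vector of Hermite coefficients of $f\circ T$ of degree less than $K$. In $L^2(\nu^{U'})$ we have $\|f\|_2^2\le|\mathsf Hf|^2+K^{-1}\|\nabla f\|_2^2$. Iterating, entry by entry,

$$\|h\|_2^2\le\sum_{j<r}K^{-j}|\mathsf H\nabla^jh|^2+K^{-r}\|\nabla^rh\|_2^2.$$

By Lemma C.1, $K^{-j/2}\|\nabla^ju^U\|_2\le C2^{-j}\sqrt d$ for $j\le r$. If $h$ is a difference of two drifts, the last term is therefore at most $\eta^2/2$.

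The vectors $(K^{-j/2}\mathsf H\nabla^ju^U)_{j<r}$ lie in a ball of radius $C\sqrt d$ and dimension at most $rd^r(d+1)^K$. Cover this ball by sets of diameter $\eta/2$, and choose one potential from each set that is occupied. This proves the claim.

**Step 2: changing the reference law.** *If $\int|u^U-u^{U'}|^2d\nu^U\le1$, then $\nu^U(E)\le C\nu^{U'}(E)^c$ for every event $E$.*

Let $\psi=\log(\nu^U/\nu^{U'})$, so that $\nabla\psi=u^U-u^{U'}$. The log-Sobolev inequality gives $\int\psi\,d\nu^U\le1/2$. The function $|\nabla\psi|$ is $C$-Lipschitz with mean at most 1 under $\nu^U$. Concentration and the Bobkov–Götze inequality then give, for small $c$,

$$\int e^{(1+c)\psi}d\nu^{U'}=\int e^{c\psi}d\nu^U\le e^{c/2}\int e^{c^2|\nabla\psi|^2}d\nu^U\le C.$$

Hölder's inequality proves the claim.

**Step 3: a chain of nets.** *For $\varepsilon\in(0,1/2)$ there is $\mathcal C_0\subset\mathcal F_0$ with $\log\log|\mathcal C_0|\le Ck\log^3(d/\varepsilon)$ such that every $\nu^U$, $U\in\mathcal F_0$, is within $\varepsilon$ in total variation of some $\nu^{U'}$, $U'\in\mathcal C_0$.*

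For $\lambda\in[0,1]$, let $U^\lambda=|x|^2/2+\lambda(U-|x|^2/2)\in\mathcal F_0$. The $\lambda$-derivative of its drift at $y$ is $-\mathrm{Cov}(z,\Psi(z))/\delta$, where the covariance is under the law $\pi_{1-\delta,y}$ of $U^\lambda$. By the Poincaré inequality, this derivative is at most $C(\sqrt d+|y|)$ in norm.

Take $J=\lceil C\sqrt d\rceil$, and let $u_j,\nu_j$ correspond to $U^{j/J}$. Then $\int|u_j-u_{j-1}|^2d\nu_j\le1$.

We construct $U_j'$, with drift $u_j'$ and law $\nu_j'$, such that $\int|u_j-u_j'|^2d\nu_j\le\varepsilon^2$. Start from $U_0'=|x|^2/2$. Given $U_{j-1}'$, choose $U_j'\in\mathcal N(U_{j-1}')$ so that $h=u_j-u_j'$ has norm at most $\eta$ in $L^2(\nu_{j-1}')$. Then $\nu'_{j-1}(|h|^2>\eta)\le\eta$.

Apply Step 2 twice, passing from $\nu'_{j-1}$ to $\nu_{j-1}$ and then to $\nu_j$. This gives $\nu_j(|h|^2>\eta)\le C\eta^c$. Since $|h(y)|\le C(\sqrt d+|y|)$, Cauchy–Schwarz gives

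$$\int|h|^2d\nu_j\le\eta+Cd\,\eta^{c/2}\le\varepsilon^2$$

for $\eta=(\varepsilon/d)^C$. The bound is the same at every step, so errors do not accumulate.

The log-Sobolev and Pinsker inequalities give ${\rm TV}(\nu_J,\nu_J')\le\varepsilon$. The potential $U_J'$ is determined by $J$ successive indices into the nets. Let $\mathcal C_0$ be the set of all possible outcomes.

**Step 4: multimodal targets.** Let $U\in\mathcal F_m$ and $\varepsilon=(2dN)^{-C}$. We use a Gaussian decomposition of the kind used by Koehler et al. (2022). For $X\sim\mu$, let $\zeta=\Pi X+\kappa^{-1/2}\xi$ with $\xi$ standard Gaussian in $\mathbb R^m$. Given $\zeta$, the law $\mu_\zeta$ of $X$ has potential $U(x)+\kappa|\Pi x-\zeta|^2/2$, whose Hessian lies between $I$ and $3\kappa I$. The log-Sobolev and Pinsker inequalities give ${\rm TV}(\mu_\zeta,\mu_{\zeta'})\le\kappa|\zeta-\zeta'|$.

The density of $\mu$ is within a factor $e^{2\kappa d}$ of that of the log-concave law with potential $U_0$. By concentration, $\nu^U$ has fourth moment at most $Cd^2$. Since $N\le e^d$, we also have $|\zeta|\le C\sqrt d$ outside an event of probability $\varepsilon$. The bounds on $g$ imply $|\nabla g|\le2\kappa\sqrt d$. So for these values of $\zeta$, the potential of $\mu_\zeta$ lies in $\mathcal F_0(\kappa')$, with $\kappa'$ depending only on $\kappa$.

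Take an $\varepsilon$-net of this ball, of size $K'\le(C\sqrt d/\varepsilon)^m$, and round the mixture weights to multiples of $1/\lceil K'/\varepsilon\rceil$. Replace each blurred component using Step 3 for $\mathcal F_0(\kappa')$. Blurring does not increase total variation, so the resulting mixture $\nu'$ satisfies ${\rm TV}(\nu^U,\nu')\le C\varepsilon$. The set $\mathcal C$ of all such mixtures has

$$\log\log|\mathcal C|\le Cm\ell+Ck\ell^3.$$

It remains to pass from total variation to the two divergences. Every blurred law from $\mathcal F_0(\kappa')$ has log-density at most $C(d+|y|^2)$ in absolute value. The same holds for their mixtures and, by the bound on $g$, for $\nu=\nu^U$. All these laws have fourth moment at most $Cd^2$. By Cauchy–Schwarz,

$${\rm KL}(\nu\|\nu')+{\rm KL}(\nu'\|\nu)=\int(\nu-\nu')\log\frac\nu{\nu'}\le Cd\sqrt{{\rm TV}(\nu,\nu')}\le\frac1{2dN}.\qquad∎$$
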